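# Critical balanced networks at strong coupling: a sharp size threshold for power-law avalanches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Girardi-Schappo *et al.* proposed that the balance point of an excitatory/inhibitory network is a critical point with directed percolation avalanches, and that standard balanced networks arise from it at large coupling $K$. We determine how far this holds in their model, without leak and at its mean-field critical point, when $K\to\infty$ and there are $N=K^{\nu+o(1)}$ neurons. The synapses are independent and bounded, and are either redrawn at each step (for $\nu>2$) or frozen (for $\nu>6$). The answer depends on a weighted relative variance $D$ of the synapses, which does not appear in the mean-field equations. If $\nu>2+4D$, an avalanche exceeds size $s$ with probability $K^{1+2D+o(1)}s^{-1/2}$ for $K^{2+4D}\ll s\ll N$, and its duration also has the directed percolation exponent. If $\nu\le2+4D$, neither tail has a power-law range spanning a positive power of $K$. For a connection probability of 10% the threshold is $N=K^{38}$, whereas uniform synapses give the power law for every $\nu>2$.

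## Introduction

Two pictures of the resting cortex are in common use. In the first, the network sits at the edge of an absorbing phase. Its activity comes in avalanches whose sizes and durations have the mean-field directed percolation (DP) exponents $\tau=3/2$ and $\tau_t=2$ [1]. In the second, strong excitation is nearly cancelled by strong inhibition, and fluctuations of the remainder make the neurons fire irregularly [2,3].

Girardi-Schappo, Brochini, Costa, Carvalho and Kinouchi joined these pictures in a network of stochastic integrate-and-fire neurons [4,5]. With 80% excitatory neurons, their network is critical when the ratio of inhibitory to excitatory weights is $g_c=4-5/K$. Here $K=\Gamma J$ is the product of neuronal gain and synaptic strength, so the classical balance condition $g=4$ is approached as $K\to\infty$. They concluded that standard balanced networks are the large-$K$ members of the DP class, and argued from universality that the exponents extend to diluted graphs such as Brunel's [3]. Their calculation replaces each synapse by its mean, and their avalanche simulations use $K=10$.

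Here we find how fast $K$ can grow with the number $N$ of neurons before the power law is lost. We work at zero leak and keep the synaptic disorder, measured by a relative variance $D$. On the scale of powers of $K$, the power law is present exactly when $N$ exceeds $K^{2+4D}$. We prove this for $N=K^{\nu+o(1)}$, with any $\nu>2$ if the synapses are redrawn at each step and any $\nu>6$ if they are frozen. We also determine, on the same scale, the amplitude of the power law, both ends of its range, and the behavior below the threshold.

It is known that inhibition can prolong activity on sparse graphs [6–9], and that strengthening the synapses can take a network from critical to asynchronous activity [10]. We compare our results with these works in the Discussion. All proofs are in the Methods.

## The model

There are $pN$ excitatory and $qN$ inhibitory neurons, with $p\in(0,1)$ fixed and $q=1-p$. Put $s_j=1$ if neuron $j$ is excitatory and $s_j=-g$ otherwise. Let $U_t$ be the set of neurons that fire at time $t$. We use the static model of Ref. [4], with no leak and with external input equal to the threshold $\theta>0$:

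$$V_i[t+1]=\Big(\theta+\frac JN\sum_{j\in U_t}s_jA_{ij}\Big)\mathbf 1_{\{i\notin U_t\}}.\tag{1}$$

Given the potentials, the neurons fire independently with probabilities $\min\{1,\Gamma(V_i-\theta)^+\}$. We write $z^\pm=\max(\pm z,0)$.

The factors $A_{ij}$ are independent, nonnegative and bounded, with mean 1. They follow one fixed law, of variance $D_E$, when $j$ is excitatory, and another, of variance $D_I$, when $j$ is inhibitory. We consider two versions:

- **Frozen synapses.** The matrix $A$ is drawn once. This describes heterogeneous weights or a diluted graph.
- **Refreshed synapses.** The matrix is drawn independently at each step. This describes unreliable transmission.

The uniform network $A_{ij}\equiv1$, simulated in Ref. [4], belongs to both versions.

The mean weights do not depend on the disorder, so neither does the mean-field critical point. We place the network at that point:

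$$g=g_c=\frac pq-\frac1{qK},\qquad\text{equivalently}\qquad\frac KN\sum_is_i=1,\qquad K=\Gamma J.\tag{2}$$

An avalanche starts from one excitatory spike and, as in Ref. [4], ends when the network is silent. Its duration is $T=\#\{t\ge0:U_t\ne\emptyset\}$ and its size is $S=\sum_t|U_t|$. The disorder will enter only through

$$D=qD_E+pD_I.\tag{3}$$

## Results

We first state the avalanche distributions and deduce the size threshold. We then explain where its exponent comes from. Finally, we describe typical avalanches of the uniform network.

### The avalanche distributions

We call a quantity *negligible* if it is $O(K^{-m})$ for every $m$.

**Theorem 1.** *In the model (1)–(2), let $K\to\infty$ with $N=K^{\nu+o(1)}$, and put $r=\nu/2-1$. Assume $\nu>2$ for refreshed synapses and $\nu>6$ for frozen synapses.*

*(a) If $D>0$, then, in probability,*

$$\frac{\ln T}{\ln K}\to2D,\qquad\frac{\ln S}{\ln K}\to2+2D+\min(2D,r).$$

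*(b) For every fixed $a$ with $2D<a<r$,*

$$P(T>K^a)=K^{2D-a+o(1)},\qquad P(S>K^{2+2a})=K^{2D-a+o(1)}.$$

*(c) For every fixed $a>\max(2D,r)$, both $P(T>K^a)$ and $P(S>K^{2+r+a})$ are negligible.*

*For frozen synapses, the probabilities are conditional on $A$. The statements then hold uniformly over a set of matrices of probability $1-o(1)$, and over the initial excitatory neuron.*

### The tightest balance compatible with the power law

The interval in part (b) is nonempty exactly when $\nu>2+4D$. Otherwise, the typical values in (a) coincide with the cutoffs in (c). Since tail probabilities are monotone, we obtain the following.

**Corollary 2.** *Under the assumptions of Theorem 1, fix $\delta>0$.*

*If $\nu>2+4D$, then*

$$\begin{aligned}P(S>s)&=K^{1+2D+o(1)}\,s^{-1/2}&&\text{for }K^{2+4D+\delta}\le s\le NK^{-\delta},\\P(T>t)&=K^{2D+o(1)}\,t^{-1}&&\text{for }K^{2D+\delta}\le t\le\sqrt N\,K^{-1-\delta}.\end{aligned}$$

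*If $\nu\le2+4D$, put $S_*=K^{1+2D}\sqrt N$. Then $P(S>S_*K^{-\delta})\to1$, while $P(S>S_*K^{\delta})$ is negligible. The same holds for $T$ with $T_*=K^{2D}$.*

The first case has the DP exponents $\tau=3/2$ and $\tau_t=2$. In the second, each tail passes directly from its plateau to its cutoff.

By Eq. (2), the distance of the critical point from exact balance is $p/q-g_c=N^{-1/\nu+o(1)}$. Within the range of the theorem, the power law therefore survives if and only if this distance decays with an exponent smaller than $1/(2+4D)$.

For uniform synapses, the scaling range is $K^2\ll s\ll N$. It closes as $\nu\downarrow2$, which at fixed gain is the usual balanced scaling $J/N\sim N^{-1/2}$.

For a graph with connection probability $\varepsilon$, take $A_{ij}=1/\varepsilon$ with probability $\varepsilon$, and $0$ otherwise. Then $D=1/\varepsilon-1$, and the threshold is $\nu=4/\varepsilon-2$. The theorem covers both sides of this threshold on a frozen graph whenever $\varepsilon<1/2$. Brunel's value $\varepsilon=0.1$ gives

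$$N=K^{38},\qquad\text{that is,}\qquad p/q-g_c\asymp N^{-1/38}.$$

For $p=0.8$, inhibitory disorder counts four times as much as excitatory disorder in Eq. (3). Diluting only the excitatory synapses to 10% gives the threshold $K^{9.2}$. Diluting only the inhibitory ones gives $K^{30.8}$.

### Origin of the exponent

This subsection is an informal guide to the proof.

A generation of $Z$ spikes has a random excitatory/inhibitory composition. Measured in spikes of the next generation, its common input has mean $Z$ and fluctuations of order $K\sqrt Z$. The two are comparable at $Z\approx K^2$, and surviving avalanches quickly reach this level.

Each neuron also receives a private fluctuation from its own synapses, with $D$ times the variance of the common one. Suppose that the common input is negative by $z$ standard deviations, which has probability about $e^{-z^2/2}$. A fraction of about $e^{-z^2/(2D)}$ of the neurons still receive positive input, and they produce about $K^2e^{-z^2/(2D)}$ spikes. Silence thus requires $z^2\approx4D\ln K$, which has probability $K^{-2D}$.

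An avalanche therefore visits the level $K^2$ about $K^{2D}$ times. Each visit can start a critical excursion, which lasts $t$ steps with probability about $1/t$ and then contains about $K^2t^2$ spikes. Refractoriness cuts these excursions off at $t=\sqrt N/K$. The power law is visible only if this cutoff exceeds $K^{2D}$, the typical length of the longest of $K^{2D}$ excursions.

### Uniform synapses

For $D=0$, part (a) of Theorem 1 is replaced by a discrete limit law.

**Proposition 3.** *Let $A_{ij}\equiv1$, $K\to\infty$ and $N=K^{\nu+o(1)}$ with $\nu>2$. For each integer $m\ge2$, $P(T=m)\to2^{1-m}$. Conditionally on $T=m$, $\ln S/\ln K\to2-2^{2-m}$ in probability.*

Typical sizes thus cluster near $K,K^{3/2},K^{7/4},\ldots$, with weights $1/2,1/4,1/8,\ldots$. Even without disorder, only a vanishing fraction of the avalanches reach the DP range.

## Discussion

The identification of balance with DP criticality in Refs. [4,5] extends to diverging coupling and disordered synapses, up to a sharp limit. That limit cannot be read from the mean-field equations, which are the same for every $D$.

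The closest earlier work is that of Larremore *et al.* [6]. They found that inhibition makes activity effectively ceaseless on sparse graphs. Using a Fokker–Planck approximation, they estimated a lifetime exponential in the inverse connection probability. Buendía *et al.* [7] traced such activity to the rectification of input fluctuations, which they called Jensen's force. Refs. [8,9] developed the resulting differences between sparse and complete graphs, and Li and Shew [10] studied the passage from critical to asynchronous activity as synapses are strengthened. The rectification mechanism is due to these authors. To our knowledge, the threshold $K^{2+4D}$ and the avalanche laws on its two sides are new.

The amplification of common fluctuations by strong balanced coupling is also known [11,12]. At fixed coupling, avalanche exponents of fully connected Wilson–Cowan networks were studied in Refs. [13,14]. Our cutoff is analogous to that of the critical mean-field epidemic [15], and our use of powers as Lyapunov functions follows Refs. [16,17].

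Our results have four limitations:

- They determine exponents. The factors $K^{o(1)}$ may matter at moderate $K$, so $K^{38}$ is not a numerical prediction for $K=10$.
- Frozen disorder with $2<\nu\le6$ is not treated. For frozen synapses with $0<D\le1$, we prove the power law for $\nu>6$ but do not locate the threshold.
- We do not include leak, homeostasis or values of $g$ other than $g_c$.
- Avalanches are delimited by silence. Excursions above an activity threshold, as used in Ref. [6], are a different observable, and Corollary 2 does not exclude power laws for them.

## Methods

### A. Conventions

Fix a small $\eta>0$ with $\eta<1/2$, $3\eta<r$ and, in the frozen case, $6(1+\eta)<\nu$. Positive constants $c,C$ may change from line to line, but do not depend on $K$ or on the state. Estimates hold for large $K$, uniformly in the state. The constant in $O(\eta)$ depends only on $\nu$ and $D$. Put

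$$R=\sqrt N/K=K^{r+o(1)},\qquad\omega=(\ln K)^{3/2},\qquad k=\lceil5\sqrt\omega\,\rceil.$$

Then $e^{-c\omega}$ is negligible, while $e^{-Ck}=K^{-o(1)}$.

We use the inequalities of Hoeffding, Bernstein and Berry–Esseen, and the following case of the Cramér–Feller theorem [18]. Let $\chi$ be a sum of independent centered variables bounded by $C$, with variance $v\ge K^c$. Uniformly for $0\le z\le C\sqrt{\ln K}$, the ratio of $P(\chi\ge z\sqrt v)$ to the standard Gaussian tail at $z$ tends to 1. In particular,

$$P(\chi\ge z\sqrt v)=K^{o(1)}e^{-z^2/2}.\tag{4}$$

Consider a state $U$ with $Z_E$ excitatory and $Z_I$ inhibitory spikes, and let $Z=Z_E+Z_I$. With $\langle\cdot\rangle$ denoting the average over the law of $A$ at fixed $U$, define

$$H_i=K\sum_{j\in U}s_jA_{ij},\qquad\bar H=\langle H_i\rangle=K(Z_E-gZ_I),\qquad F=\langle H_i^+\rangle.$$

The variable $(H_i-\bar H)/K$ is a sum of $Z$ independent bounded centered terms, with variance $v=D_EZ_E+g^2D_IZ_I$. Jensen's and Hoeffding's inequalities give

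$$\bar H^+\le F\le\bar H^++C_0K\sqrt Z,\qquad\langle e^{\lambda(H_i-\bar H)}\rangle\le e^{C\lambda^2K^2Z}.\tag{5}$$

It follows that

$$\big\langle(|H_i-\bar H|-h)^+\big\rangle\ \text{ is negligible if }h\ge cK\sqrt{Z\omega}.\tag{6}$$

Given $U$, the neurons fire independently at the next step. The probability for neuron $i$ is $\pi_i=\mathbf 1_{\{i\notin U\}}\min(1,H_i^+/N)$ in the frozen case, and the average of this expression in the refreshed case. Let $\Lambda_E$ and $\Lambda_I$ be the sums of $\pi_i$ over the two populations. A prime denotes a quantity at the next step.

Frozen disorder gives each neuron a slightly different influence, which we account for as follows. Let $G_{ij}=A_{ij}-1$. Put $u_j=(K/N)\sum_is_iG_{ij}$ in the frozen case and $u_j=0$ in the refreshed case, and define

$$\ell_j=Ks_j(1+u_j),\qquad M=\sum_{j\in U}\ell_j,\qquad x=M/K^2.$$

We call a state

- *low* if $1\le Z\le4K^2\omega$ and $x\le\omega$;
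- *high* if $\omega<x\le RK^\eta$ and $M/2\le Z\le2M$;
- *nearly low* if $Z\le4K^2\omega$ and $\bar H\le2K^2\omega$.

### B. The firing probabilities

**Lemma 4.** *In the frozen case, the following bounds hold simultaneously with probability $1-o(1)$.*

*(G1) For all $j$: $\ |u_j|\le K\ln K/\sqrt N$, $\ |\sum_iG_{ij}|\le\sqrt N\ln K$, and $|\sum_is_iu_iA_{ij}|\le K\ln K$.*

*(G2) For all $U$: $\ |\sum_{i,j\in U}s_is_jG_{ij}|\le Z^{3/2}\ln K$.*

*(G3) For all $U$ with $\bar H\ge Z/3$ and $Z\ge K^2\omega/2$: $\ \sum_iH_i^-\le CK^2Z\ln K$.*

*(G4) For all nearly low $U$, the sums of $H_i^+/N$ over the excitatory and inhibitory populations are within $K^{-1/2}(1+\sqrt F)$ of $pF$ and $qF$, respectively.*

*Proof.* By Hoeffding's inequality, each of the first two bounds in (G1) fails with probability at most $2e^{-c\ln^2K}$. For the third, condition on column $j$. The terms with $i\ne j$ add up to

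$$\frac KN\sum_{i\ne j}\sum_ms_iA_{ij}s_mG_{mi},$$

a sum of at most $N^2$ independent centered terms of size $O(K/N)$. Hoeffding's inequality applies again, and the term $i=j$ is $O(K)$. A union bound over $j$ proves (G1).

For a given $U$, (G2) fails with probability at most $2e^{-cZ\ln^2K}$. There are at most $N^Z$ sets of size $Z$, so a union bound proves (G2).

For (G3), take $\lambda=c_0/K^2$ with $c_0$ small. By Eq. (5),

$$\langle e^{\lambda H_i^-}\rangle\le1+e^{-\lambda Z/3+C\lambda^2K^2Z}\le1+e^{-c\omega}.$$

The rows of $A$ are independent, so $\langle\exp(\lambda\sum_iH_i^-)\rangle\le2$. Thus $\sum_iH_i^->3Z\ln N/\lambda$ has probability at most $2N^{-3Z}$, and we take the same union bound.

For (G4), the $H_i^+$ are independent, lie in $[0,b]$ with $b=CK^3\omega$, and have variance at most $bF$. By Bernstein's inequality, each normalized sum deviates from its mean by more than $\sqrt{2Fbz/N}+bz/N$ with probability at most $2e^{-z}$. The choice $z=5K^2\omega\ln N$ allows a union bound over all nearly low states. It gives $bz/N=K^{5-\nu+o(1)}=o(1/K)$. ∎

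In the frozen case, we now fix a matrix satisfying (G1)–(G4). Since $\nu>6$, we have $K^2\max_j|u_j|=o(1)$. Therefore, in both versions of the model,

$$M=\bar H+o(Z/K).\tag{7}$$

In particular, low states are nearly low and have $F\le(1+o(1))K^2\omega$. The initial state is low and has $F=K$.

**Lemma 5.** *On nearly low and on high states, $\max_i\pi_i=o(1)$. On nearly low states,*

$$\Lambda_E=pF+o(1+F),\qquad\Lambda_I=qF+o(1+F),\qquad\Lambda_E-g\Lambda_I=\frac FK+o(1+\sqrt F).\tag{8}$$

*On high states,*

$$\sum_i\pi_i=(1+o(1))M,\qquad\sum_i\ell_i\pi_i=M-(1+o(1))\frac{M^2}N+o(K^2).\tag{9}$$

*Proof for refreshed synapses.* All neurons outside $U$ have the same firing probability $\bar\pi$, and $N\bar\pi=F-\langle(H_i-N)^+\rangle$. In both classes of states, $Z$ and $\bar H^+$ are $o(N)$. By Eq. (6), $N\bar\pi-F$ is negligible. On high states, $F-\bar H=\langle H_i^-\rangle$ is negligible too. Equation (2) gives the identity

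$$K\sum_is_i\pi_i=(1-\bar H/N)\,N\bar\pi.$$

All the claims follow once we check that $|\bar H|F/(KN)=o(1+\sqrt F)$ on nearly low states. If $|\bar H|\le2K^2\omega$, this quantity is $O(K^2\omega^{3/2}/N)\sqrt F=o(\sqrt F)$. If $\bar H<-2K^2\omega$, then $F$ is negligible by Eq. (6).

*Proof for frozen synapses.* In both classes, $|H_i|\le CKZ=o(N)$. Hence $\pi_i=H_i^+/N=o(1)$ for $i\notin U$. On nearly low states, omitting the neurons of $U$ changes the sums in (G4) by at most $CKZ^2/N=o(1)$. Together with $p-gq=1/K$, this proves Eq. (8).

On high states, $Z\le2K^{1+\eta}\sqrt N$, and (G3) applies by Eq. (7). Write $H_i^+=H_i+H_i^-$. By (G1) and (G3),

$$\sum_i\pi_i=\bar H+O\Big(\frac{KZ\ln K}{\sqrt N}+\frac{KZ^2}N+\frac{K^2Z\ln K}N\Big)=(1+o(1))M.$$

Similarly,

$$\sum_i\ell_i\pi_i=\frac1N\sum_i\ell_iH_i-\frac1N\sum_{i\in U}\ell_iH_i+O\Big(\frac{K^3Z\ln K}N\Big),$$

and the last term is $o(K^2)$. Since $(K/N)\sum_is_iA_{ij}=1+u_j$, the first term equals

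$$M+\frac{K^2}N\sum_{j\in U}s_j\sum_is_iu_iA_{ij}=M+O\Big(\frac{K^3Z\ln K}N\Big)=M+o(K^2).$$

For the second term, (G2) and $K^2\max_i|u_i|=o(1)$ give

$$\sum_{i\in U}\ell_iH_i=M\bar H+K^2\sum_{i,j\in U}s_i(1+u_i)s_jG_{ij}=(1+o(1))M^2+O(K^2Z^{3/2}\ln K).$$

Finally, $Z^{3/2}\ln K=o(N)$ because $\nu>6(1+\eta)$. ∎

### C. One time step

**From a nearly low state.** Suppose $F\ge1$, and put

$$\sigma^2=p/q,\qquad\xi=\frac{\bar H'-F}{\sigma K\sqrt F}.$$

The variable $\bar H'/K$ is a sum of independent bounded terms. By Eq. (8) and $p+qg^2\to\sigma^2$, the variable $\xi$ has mean $o(1)$ and variance $1+o(1)$.

Let $C_1=1+\sqrt2C_0$. The Berry–Esseen and Chebyshev inequalities give constants $F_0\ge1$ and $c_1>0$ such that, for $F\ge F_0$, each of the events

$$\mathcal U=\{\bar H'\ge F+K\sqrt F,\ Z'\le2F\},\qquad\mathcal D=\{\bar H'\le F-C_1K\sqrt F,\ Z'\le2F\}$$

has probability at least $c_1$.

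If $F\ge K^\eta$, Eq. (4) gives

$$P(\xi\le-z)=K^{o(1)}e^{-z^2/2}\qquad(0\le z\le C\sqrt{\ln K}).\tag{10}$$

In this case Bernstein's inequality also places $Z_E'$ and $Z_I'$ within $F^{2/3}$ of their means, except with negligible probability. Since $pD_E+qg^2D_I\to\sigma^2D$, we then have

$$Z'\le2F,\qquad v'=(D+o(1))\sigma^2F.\tag{11}$$

**From a high state.** Put $\Delta=x'-x$. Lemma 5 and $|\ell_i|\asymp K$ give

$$E\Delta=-(1+o(1))\frac{x^2}{R^2}+o(1),\qquad\operatorname{Var}\Delta\asymp x.\tag{12}$$

Moreover, $(E\Delta)^2=o(x)$, because $x^3/R^4\le K^{3\eta}/R=o(1)$.

**Regular steps.** Call a step from a low state *regular* if the new state is empty, low, or high with $x'\le2\omega$. Call a step from a high state regular if both $M'$ and $Z'$ are within $M/10$ of $M$.

Irregular steps have negligible probability. From a low state, $Z'$ and $\bar H'$ both have mean $F+o(K^2\omega)$. By Bernstein's inequality, each is within $K^2\omega/10$ of its mean, except with probability $2e^{-c\omega}$. Then $Z'\le1.2K^2\omega$ and $|M'-Z'|\le K^2\omega/4$, so the step is regular. From a high state, Eq. (9) and Bernstein's inequality bound the probability of an irregular step by $Ce^{-cx}\le Ce^{-c\omega}$.

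A regular step from a high state has one of three outcomes: a high state, a low state with $F'\ge\bar H'\ge K^2$, or an *overflow* $x'>RK^\eta$.

Let $\zeta$ be the first time at which the network becomes silent, overflows, or completes an irregular step. The last two possibilities are called *failure*. Every state before $\zeta$ is low or high. If there is no failure, then $T=\zeta$ and $S=\sum_{t<\zeta}Z_t$.

**Lyapunov functions.** For fixed $\alpha>0$, let $\psi_\alpha=(x^+)^\alpha$. Since $|x'|\le CN$ always, irregular steps contribute negligibly to $E\psi_\alpha'$. From a low state, therefore, $E\psi_\alpha'\le(2\omega)^\alpha+o(1)$. From a high state, Taylor's formula on $\{|\Delta|\le x/10\}$ and Eq. (12) give

$$E\psi_\alpha'-\psi_\alpha=\alpha x^{\alpha-1}\Big[(\alpha-1)\kappa-(1+o(1))\frac{x^2}{R^2}+o(1)\Big].\tag{13}$$

Here $\kappa$ depends on the state, but lies between two positive constants for each $\alpha$.

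### D. Extinction from low activity

Let $n_{\rm low}$ be the number of times $t<\zeta$ at which $U_t$ is low.

**Lemma 6.** *From any low or high state, $En_{\rm low}\le K^{2D+3\eta}$.*

*Proof.* We show that, from any low state, the network falls silent within $k$ steps with probability at least $K^{-2D-2\eta-o(1)}$. The strong Markov property at every $k$th low visit then proves the lemma. We prescribe a path in four stages, all of whose states are nearly low.

1. While $F>C_1^2K^2$, require $\mathcal D$. By Eq. (5), $F'\le F-K\sqrt F$, so $\sqrt F$ decreases by at least $K/2$. This stage takes at most $3\sqrt\omega$ steps and has probability at least $K^{-o(1)}$.

2. If now $F_0\le F<K^\eta$, require $\mathcal U$ once. This gives $K\le F'\le CK^{1+\eta}$.

3. If now $K^\eta\le F\le C_1^2K^2$, put $z=2\sqrt{(D+\eta)\ln K}$. Require Eq. (11) and $\bar H'\le-z\sigma K\sqrt F$. The latter event is $\xi\le-z-\sqrt F/(\sigma K)$, and $\sqrt F/K=O(1)$. By Eq. (10), this stage has probability $K^{-2D-2\eta+o(1)}$.

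   To bound $F'$, take $\lambda=z/[(D+\eta)\sigma\sqrt F]=o(1)$. The synaptic terms are bounded, so $\ln\langle e^{\lambda(H_i'-\bar H')/K}\rangle\le(1+o(1))\lambda^2v'/2$. Using $h^+\le e^{\lambda h}/\lambda$, we obtain

$$F'\le\frac K\lambda\exp\Big(-\lambda z\sigma\sqrt F+\frac{\lambda^2}2(D+\eta)\sigma^2F\Big)=\frac1{\lambda K}\le\frac Cz<F_0.$$

4. Now $F<F_0$. By Lemma 5, the next state is empty with probability $\prod_i(1-\pi_i)\ge e^{-2(F_0+1)}$.

The path has at most $3\sqrt\omega+3\le k$ steps. ∎

### E. Upper bounds in Theorem 1

Take $\psi=\psi_{1-\eta}$ and $L=K^{2D+4\eta}$. By Eq. (13), the mean increment of $\psi$ is at most $-cx^{-\eta}$ on high states. On low states it is at most $C\omega$.

Let $\Sigma$ be the sum of $x_t^{-\eta}$ over the high times $t<\zeta$. Summing the mean increments and using Lemma 6, we find, from any low or high starting state,

$$cE\Sigma\le\psi(U_0)+L,\qquad y^{1-\eta}P\Big(\sup_{t<\zeta}x_t>y\Big)\le\psi(U_0)+L.\tag{14}$$

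For the second inequality, we stop when $x$ first exceeds $y>0$.

If $x_t\le y$ for all $t<\zeta$, then

$$\zeta\le n_{\rm low}+y^\eta\Sigma,\qquad\sum_{t<\zeta}Z_t\le4K^2\omega\,n_{\rm low}+2K^2y^{1+\eta}\Sigma.\tag{15}$$

This always applies with $y=RK^\eta$. Hence, uniformly over low and high starting states,

$$E\zeta\le K^{\max(2D,r)+O(\eta)},\qquad E\sum_{t<\zeta}Z_t\le K^{2+r+\max(2D,r)+O(\eta)}.\tag{16}$$

**Failure is negligible.** Since $E\zeta$ is polynomially bounded, an irregular step by time $\zeta$ has negligible probability. For overflow, fix any $\alpha>1$. The bracket in Eq. (13) is negative for $x>CR$, so the mean increment of $\psi_\alpha$ is at most $CR^\alpha$ on every low or high state. Starting from one spike,

$$(RK^\eta)^\alpha P(\text{overflow})\le1+CR^\alpha E\zeta.$$

As $\alpha$ is arbitrary, overflow has negligible probability.

**Part (c).** Let $Q$ be either of the two totals in Eq. (16), and let $\bar Q$ be the uniform bound on its mean. A single step contributes at most $\bar Q$. From any state, the remaining total exceeds $2\bar Q$ with probability at most $1/2$. The strong Markov property gives $P(Q>3j\bar Q)\le2^{-j}$. Taking $j=\lceil K^\eta\rceil$, with $\eta$ small, proves (c).

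**Upper bounds in (a) and (b).** Start from one spike, so that $\psi(U_0)\le1$, and take $y=K^a$ with $a>0$. Equations (14) and (15), with Markov's inequality, give

$$P(T>y)+P(S>K^2y^2)\le CLy^{\eta-1}.\tag{17}$$

Letting $\eta\downarrow0$ proves the upper bounds in (b). It also shows that, for every $a>2D$, we have $T\le K^a$ and $S\le K^{2+2a}$ with probability tending to 1. This proves the upper bounds in (a), except the one for $S$ when $2D>r$, which follows from (c).

### F. Survival at low activity

Put $t_0=0$. If $t_j<\zeta$, let $t_{j+1}$ be the next low time or $\zeta$, whichever comes first. Otherwise put $t_{j+1}=\zeta$. Call visit $j$ *viable* if $t_j<\zeta$ and $F(U_{t_j})\ge K^\eta$. Let $B_j$ be the event that visits $0,\ldots,j$ are all viable.

**Lemma 7.** *If $D>0$ and $n=\lfloor K^{2D(1-\eta)}\rfloor$, then $P(B_n)\to1$.*

*Proof.* Consider a low state with $F\ge K^\eta$. We first show that

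$$P(F'<yK\sqrt F)\le K^{o(1)}y^D\qquad\text{uniformly for }y\ge K^{-3}.\tag{18}$$

Suppose that Eq. (11) holds and that $\xi\ge-z$, where $0\le z\le\sqrt{6D\ln K}$. Then $H_i'\ge\sigma K\sqrt F$ whenever $H_i'-\bar H'\ge(z+1)\sigma K\sqrt F$. Apply Eq. (4) to the synaptic average that defines $F'$, using $v'=(D+o(1))\sigma^2F$. It gives

$$F'\ge\gamma K\sqrt F\,e^{-z^2/(2D)},$$

with $\gamma=K^{-o(1)}\le1$ independent of $z$ and of the state. If $y\le\gamma$, choose $z$ so that $\gamma e^{-z^2/(2D)}=y$. Equation (10) then gives Eq. (18). If $y>\gamma$, Eq. (18) is trivial.

Now define

$$f(U)=\Big(\frac{K^2}{\max(F,K^\eta)}\Big)^D\le f_*:=K^{(2-\eta)D}.$$

For $1\le w\le f_*$, the event $f'>w$ implies $F'<yK\sqrt F$, where $y^D=\sqrt f/w$ and $y\ge K^{-3}$. Integrating Eq. (18) over $w$ yields

$$Ef'\le1+K^{o(1)}\sqrt f.\tag{19}$$

Put $f_0=f(U_0)=K^D$. For $j\ge1$, put $f_j=f(U_{t_j})$ if $B_{j-1}$ holds and no failure has occurred by time $t_j$, and put $f_j=0$ otherwise.

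A high excursion that ends without failure ends at a state with $F\ge K^2$, where $f\le1$. Thus $f_{j+1}\le\mathbf 1_{B_j}[1+f(U_{t_j+1})]$. By Eq. (19) and Jensen's inequality, the numbers $m_j=\max(1,Ef_j)$ satisfy $m_{j+1}\le\beta\sqrt{m_j}$, with $1\le\beta=K^{o(1)}$. By induction,

$$m_j\le\beta^2K^{D2^{-j}}.$$

If visit $j$ is the first that is not viable, and there is no failure, then $f_j=f_*$. Therefore

$$1-P(B_n)\le P(\text{failure})+\frac1{f_*}\sum_{j=1}^nm_j\le o(1)+\frac{\beta^2(CK^D\ln K+2n)}{K^{(2-\eta)D}}\to0.\qquad∎$$

### G. Lower bounds in Theorem 1

**Lemma 8.** *Let $K^\eta\le y\le RK^{-\eta}$. Given the past up to a viable visit $j$, the following has probability at least $\rho=K^{-o(1)}y^{-1-\eta}$: between times $t_j$ and $t_{j+k}$, the network spends at least $cy$ steps in high states with $x\ge y/2$.*

*Proof.* First require regular steps in $\mathcal U$ until the state is high. Each has probability at least $c_1/2$, and takes $w=F/K^2$ to at least $w+\sqrt w$. Starting from $w\ge K^{-2}$, we reach $w\ge1$ in $O(\ln\ln K)$ steps. After that, $\sqrt w$ increases by at least $1/3$ per step. Low states have $w\le(1+o(1))\omega$. Thus, with probability at least $K^{-o(1)}$, we reach a high state with $\omega<x\le2\omega$ in fewer than $k$ steps.

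Next, run until the state is low, or $x\ge y$, or a step is irregular. Put $\alpha=1+\eta$. Before this time $x^2/R^2=o(1)$, so Eq. (13) shows that the mean increment of $\psi_\alpha$ is at least $c$. Let $P_y$ be the probability of reaching $x\ge y$ by regular steps. At least one step is taken, so optional stopping gives

$$\omega^\alpha+c\le\omega^\alpha+(1.1y)^\alpha P_y+o(1).$$

The $o(1)$ accounts for irregular steps, by Eq. (16). Hence $P_y\ge cy^{-1-\eta}$.

We are now in a high state with $y\le x\le1.1y$. As long as the steps are regular and $x\in[y/2,2y]$, the state remains high. By Eq. (12), each such step has drift $o(1)$ and variance at most $Cy$. For $c$ small, Doob's inequality shows that $x$ stays in this interval, through regular steps, for $\lceil cy\rceil$ steps with probability at least $1/2$. ∎

We now make an *attempt* at visit $ik$ whenever $B_{ik}$ holds, for $0\le i<n'$. Here $n'=\lfloor n/k\rfloor+1$ if $D>0$, and $n'=1$ if $D=0$. In both cases $n'=K^{2D(1-\eta)+o(1)}$, and all attempts are made with probability $1-o(1)$.

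An attempt *succeeds* if the event of Lemma 8 occurs. Attempts occupy disjoint time intervals. Each success contributes at least $cy$ to $T$ and at least $cK^2y^2$ to $S$.

**Lower bounds in (b).** Let $P_*$ be the probability of at least one success. Summing over the first successful attempt gives $P_*\ge n'\rho\,(1/2-P_*)$. Therefore $P_*\ge\min(1,n'\rho)/4$.

Take $y=K^{a+\eta}$, with $\eta$ small enough that $a+2\eta<r$. A success then implies both $T>K^a$ and $S>K^{2+2a}$, and $P_*\ge K^{2D-a-O(\eta)}$. Letting $\eta\downarrow0$ completes (b).

**Lower bounds in (a).** On $B_n$ we have $T>n$, so Lemma 7 gives the bound for $T$.

For $S$, fix $0<a<\min(2D,r)$ and take $y=K^a$. For small $\eta$, Lemma 8 applies and $n'\rho\to\infty$. Replace every attempt that is not made by an independent trial with success probability $\rho$. The number of successes then stochastically dominates a binomial variable with parameters $n'$ and $\rho$. With probability tending to 1, no replacement occurs and there are at least $n'\rho/2$ successes. In that case

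$$S\ge cK^2y^2n'\rho\ge K^{2+2D+a-O(\eta)}.$$

Letting $\eta\downarrow0$ and $a\uparrow\min(2D,r)$ completes the proof of Theorem 1. ∎

### H. The uniform network

To prove Proposition 3, use the estimates for refreshed synapses, now with $F=\bar H^+$. Suppose that $U_t$ is nearly low and $F=K^{b+o(1)}$, with $1\le b<2$. By Section C, $Z'/F\to1$ in probability, and $\bar H'/(\sigma K\sqrt F)=\xi+o(1)$ is asymptotically standard normal.

With probability tending to $1/2$, we have $\bar H'\le0$ and $T=t+2$. Otherwise, up to an event of vanishing probability, the new state is nearly low and $F'=K^{1+b/2+o(1)}$.

Starting from $b_0=1$, the successive exponents are $b_t=2-2^{-t}$. Induction on $t$ gives $P(T=t+2)\to2^{-t-1}$. On that event the last generation dominates the size, so $\ln S/\ln K\to b_t$ in probability. ∎
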